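\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The optimal rate of gradient reuse in convex stochastic optimization for an arbitrary sampling distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
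\maketitle

\begin{abstract}
The \emph{continuous stochastic gradient method} (CSG) evaluates one gradient per random sample and recycles old gradients through nearest neighbor weights. We determine how much any method can gain from such reuse when the objective is convex and the sample gradient is Lipschitz in the design and in the random parameter. For every distribution on $\R^d$ with a finite mean, we express the minimax error after $n$ evaluations through the masses of small balls, up to factors $n^{o(1)}$ in error and budget. For the uniform distribution on a cube, the rate is $n^{-1/2-1/(d+2/3)}$ up to a logarithm. Convex optimization is thus strictly harder than integration, by two thirds of a dimension. The upper bound comes from a corrected CSG method whose evaluation points cluster at all scales simultaneously. We also find the optimal exponent when the distribution is unknown and the weights are computed from $n^\beta$ cheap parameter samples.
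\end{abstract}

\section{Introduction}
Many problems in design under uncertainty and in machine learning take the form
\begin{equation}\label{eq:problem}
 \min_{\theta\in\mP}\quad J(\theta):=\E[j(\theta,X)]=\int_{\R^d}j(\theta,x)\,\mu(\mathrm dx),
\end{equation}
where the design $\theta$ is high-dimensional and gradients of $j$ are expensive. For convex $J$, the \emph{stochastic gradient method} (SG) \cite{RM} reaches an error of order $n^{-1/2}$ after $n$ evaluations. This is optimal if only a bound on the gradient noise is known \cite{NY}. When $\mu$ has finitely many atoms, methods that store old gradients, such as the \emph{stochastic average gradient method} (SAG) \cite{SAG}, are much faster.

For other measures, old gradients remain useful if they depend regularly on $x$. They can be shared among neighboring data points \cite{Hofmann} or fitted by least squares \cite{Nobile}, and \cite{JMS} interpolates gradients in $x$ by local polynomials. The \emph{continuous stochastic gradient method} (CSG) \cite{CSG0} integrates a nearest neighbor model in the joint variable $(\theta,x)$. Pflug, Grieshammer, Uihlein and Stingl \cite{CSG} extended it to general and unknown measures. In particular, they proposed to compute its weights from $n^\beta$ samples of $X$, only $n$ of which are evaluated. Convergence is proved in \cite{CSG,PartI}, and rates are conjectured in \cite{PartII}.

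The closest result is due to Geiersbach, Pflug and Uihlein \cite{CARGO}. Their method CARGO removes the bias of CSG with one fresh sample. It attains the optimal distance error $n^{-1/2-1/s}$ if $J$ is \emph{strongly} convex, the weights are exact, and small balls of radius $r$ centered in the support have mass at least $cr^s$. This is also the rate of randomized integration \cite{Bakhvalov,Leluc}. Strong convexity makes the iterates gather at one point, so that old gradients stay relevant. Three questions remain. Is optimization still as easy as integration for a merely convex objective? How does the answer depend on $\mu$? And how large should $\beta$ be?

In this contribution, we answer all three. Suppressing constants, let $r(x,\pi)$ be the radius of the smallest ball around $x$ of mass at least $\pi$, and set
\[
 h_n(x)=\min_{1\le k\le n}\big(k^{-3/2}+r(x,k/n)\big).
\]
Theorem~\ref{thm:main} shows that the minimax error is essentially $\|h_n\|_{L^2(\mu)}/\sqrt n$, where very rare values of $h_n$ are measured in $L^1(\mu)$ instead. No density, mass condition or bounded support is required. For the uniform distribution on a cube, the rate is
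\[
 n^{-\frac12-\frac1{d+2/3}},
\]
and additional parameter samples improve the exponent exactly up to $\beta=1+6/(3d+2)$. Rare atoms and heavy tails lead to other exponents.

The formula has a simple reading. A run can be divided into $k$ phases, in each of which the design moves by about $k^{-3/2}$. Each phase sees $n/k$ samples, the nearest of which is at distance about $r(x,k/n)$ from $x$. The best $k$ depends on $x$, so the method has to achieve this confinement for all $k$ at once.

The exponent $2/3$ is known from acceleration with a ball optimization oracle \cite{Ball}. Our algorithm nests the contraction step of \cite{DN} and uses proximal terms in the spirit of gradient sliding \cite{Lan}. Its search direction is that of \cite{CARGO}, truncated as in \cite{Nazin}. For finite sums with a convex average, our formula gives the rate known from \cite{KatX}; see \cite{ZG} for lower bounds under average smoothness. Our lower bound starts from a maximum of hidden linear functions \cite{NY}. We hide directions by flat regions \cite{WS}, spread each of them over many samples as in \cite{Peng}, and restore convexity with a term related to the wall function of \cite{Wall}.

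Section~\ref{sec:setting} fixes the problem class, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:examples} evaluates them for concrete and for unknown measures.

\section{Problem setting and definitions}\label{sec:setting}
Designs carry the Euclidean norm $|\cdot|$, and parameters $x\in\R^d$ carry the maximum norm $\|\cdot\|$. We fix $L,M,R>0$ and a Borel probability measure $\mu$ on $\R^d$. For independent $X,X'\sim\mu$, let
\[
 m_1:=\E\|X-X'\|,\qquad m_2:=(\E\|X-X'\|^2)^{1/2}.
\]
Throughout, $m_1<\infty$ and $n\ge24$.

\begin{assumption}[Admissible problems]\label{ass}
The set $\mP$ is a compact convex subset of a Euclidean space of arbitrary dimension and has diameter at most $R$. The function $j$ is integrable in $x$ and differentiable in $\theta$, and $g:=\nabla_\theta j$ satisfies
\[
 |g(\theta,x)-g(\theta',x')|\le L|\theta-\theta'|+M\|x-x'\|
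 \qquad(\theta,\theta'\in\mP,\ x,x'\in\R^d).
\]
The objective $J$ is convex on $\mP$, with minimum $J^*$.
\end{assumption}

As in \cite{CARGO}, the individual functions $j(\cdot,x)$ need not be convex.

\begin{definition}[Minimax error]
Let $X_1,X_2,\dots$ be independent with law $\mu$. A \emph{method} knows $\mP,L,M,R$ and $\mu$. In round $i=1,\dots,n$ it sees $X_i$, selects a design $\theta\in\mP$ and receives $j(\theta,X_i)$ and $g(\theta,X_i)$. It then returns $\hat\theta\in\mP$. Its decisions are arbitrary measurable functions of its observations and a random seed. We set
\[
 \err_n(\mu):=\inf_{\text{methods}}\ \sup_{\text{admissible problems}}\E[J(\hat\theta)-J^*].
\]
\end{definition}

\begin{definition}[Resolution of a measure]
Let $r(x,\pi)\in[0,\infty]$ be the least radius of a closed ball around $x$ with mass at least $\pi$. Set
\[
 h_n(x):=\min_{k\in\{1,\dots,n\}}\Big(LR\,k^{-3/2}+M\,r(x,k/n)\Big).
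\]
With $\Psi(u):=\min\{u,u^2\}$, let $e_n>0$ be the solution of
\begin{equation}\label{eq:en}
 n\int\Psi\Big(\frac{h_n(x)}{n\,e_n}\Big)\mu(\mathrm dx)=1.
\end{equation}
\end{definition}

The function $r(\cdot,\pi)$ is $1$-Lipschitz or identically infinite, and $r(x,1/n)\le2\E\|x-X\|$. Hence $h_n$ is positive, $M$-Lipschitz and integrable, and \eqref{eq:en} has exactly one solution.

\begin{lemma}[Properties of $e_n$]\label{lem:en}
Let $H>0$, $p:=\mu(h_n\ge H)$, and let $A$ be a Borel set. Then
\[
 H\min\{p,\sqrt{p/n}\}\le e_n\le\Big(\frac2n\int_Ah_n^2\dd\mu\Big)^{1/2}+2\int_{A^c}h_n\dd\mu .
\]
In particular, $e_n\ge LR/n^2$.
\end{lemma}
\begin{proof}
The first inequality follows from $np\,\Psi(H/(ne_n))\le1$. For the second, use $\Psi(u)\le u^2$ on $A$ and $\Psi(u)\le u$ on $A^c$; one of the two sets contributes at least $1/2$ to \eqref{eq:en}. The last claim is the case $H=LRn^{-3/2}$, $p=1$.
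\end{proof}

\section{The algorithm}\label{sec:alg}
Choose positive integers $B_1,\dots,B_q$. The algorithm performs $T:=B_1\cdots B_q$ steps, which are grouped as follows.

\begin{definition}[Blocks and nested averages]
For $l=0,\dots,q$, split $\{1,\dots,T\}$ into $k_l:=B_1\cdots B_l$ consecutive \emph{blocks of level $l$}, each of length $b_l:=T/k_l$. Let $f_l(t)$ be the first step of the level-$l$ block containing $t$. For $l\ge1$, let $i_l=i_l(t)\in\{1,\dots,B_l\}$ be the position of that block within its parent of level $l-1$. Let $I_l(t)$ be the union of the $i_l-1$ earlier children of this parent. Define
\[
 W_l(i):=\frac{i^2}{B_l^2},\qquad w_l(i):=W_l(i)-W_l(i-1),\qquad a_t:=\prod_{l=1}^qw_l(i_l),
\]
\[
 \gamma_l:=\frac{w_l(i_l)}{W_l(i_l)},\qquad\Gamma_l:=\gamma_1\cdots\gamma_l,\qquad\Gamma_0:=1.
\]
Given $z_0,z_1,\ldots\in\mP$ and a set $I$ of steps, write $a_I:=\sum_{s\in I}a_s$ and $\bar z_I:=a_I^{-1}\sum_{s\in I}a_sz_s$. The evaluation point of step $t$ is the convex combination
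\begin{equation}\label{eq:theta}
 \theta_t:=\sum_{l=1}^q\Gamma_{l-1}(1-\gamma_l)\,\bar z_{I_l(t)}+\Gamma_q\,z_{t-1}.
\end{equation}
If $I_l(t)$ is empty, then $\gamma_l=1$ and the corresponding term is omitted.
\end{definition}

The numbers $\gamma_l$ and $\Gamma_l$ depend on $t$ only through its level-$l$ block. We have $\sum_ta_t=1$ and
\begin{equation}\label{eq:w}
 w_l(i)\le\frac2{B_l},\qquad\frac{w_l(i)^2}{W_l(i)}\le\frac4{B_l^2},\qquad
 a_t\le\frac{2^q}T,\qquad a_t\Gamma_q\le\frac{4^q}{T^2}.
\end{equation}

Algorithm~\ref{alg} takes a starting point $z_0\in\mP$, an integer $\nu\ge1$ and a stepsize $\eta>0$. It uses $T(1+(q+1)\nu)$ gradient evaluations, each at a new sample. We abbreviate $S_t:=1+\sum_{l=0}^q(t-f_l(t))/b_l$.

\begin{algorithm}[ht]
\caption{Corrected CSG with nested averaging}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Calculate $\theta_t$ from \eqref{eq:theta}.
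\STATE For each $l\in\{0,\dots,q\}$ with $t=f_l(t)$, evaluate and store $g(\theta_t,\cdot)$ at $\nu b_l$ new samples.
\STATE Calculate the model $H_t$ and the weighted sum $\bar G_t$ (Section~\ref{sec:weights}).
\STATE Draw one more sample $x$, put $\xi_t:=g(\theta_t,x)-H_t(x)$, and set
\[\hat G_t:=\bar G_t+\xi_t\one\{\eta a_t|\xi_t|\le R\}.\]
\STATE Take the step
\[z_t:=\argmin_{z\in\mP}\Big\{\eta a_t\langle\hat G_t,z\rangle+\frac{S_t}2|z-z_{t-1}|^2+\sum_{l=0}^q\frac{|z-z_{f_l(t)-1}|^2}{2b_l}\Big\}.\]
\ENDFOR
\RETURN $\hat\theta:=\sum_ta_tz_t$.
\end{algorithmic}
\end{algorithm}

The minimization defining $z_t$ amounts to one orthogonal projection onto $\mP$.

\subsection{Calculating the weights}\label{sec:weights}
Let $g^{(i)}=g(\theta^{(i)},x^{(i)})$ be the stored gradients. Following \cite{CSG}, define
\[
 Z_t(x):=\min_i\big(L|\theta_t-\theta^{(i)}|+M\|x-x^{(i)}\|\big).
\]
Let $V_i$ be the set of $x$ for which $i$ is the first minimizing index, and put $H_t:=g^{(i)}$ on $V_i$. Then
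\begin{equation}\label{eq:model}
 |H_t(x)-g(\theta_t,x)|\le Z_t(x).
\end{equation}
We set $\bar G_t:=\sum_i\alpha_ig^{(i)}$ with one of two choices of weights.

\paragraph{Exact.} The weight $\alpha_i$ is the probability of $V_i$ under the sampling law.

\paragraph{Sampled.} The weight $\alpha_i$ is the fraction of $N_0$ fresh parameter samples that fall into $V_i$. No gradients are evaluated at these samples. Like the inexact hybrid weights of \cite{CSG}, this choice needs no formula for the sampling law.

\section{Convergence analysis}\label{sec:analysis}
We first study the averaging scheme and the error in the search direction, which gives the upper bound. We then construct problems on which no method does substantially better.

\subsection{Properties of the nested averages}
The two lemmas of this subsection hold for any sequence $(z_t)$ in $\mP$.

\begin{lemma}[Error in the objective]\label{lem:avg}
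For every $u\in\mP$,
\[
 J(\hat\theta)-J(u)\le\sum_ta_t\rho_t,\qquad
 \rho_t:=\langle\nabla J(\theta_t),z_t-u\rangle+\frac{L\Gamma_q}2|z_t-z_{t-1}|^2.
\]
\end{lemma}
\begin{proof}
For a block $I$ of level $l$ and any $t\in I$, define a convex function on $\mP$ by
\[
 \phi_I(v):=\frac1{\Gamma_l}J\Big(\sum_{l'\le l}\Gamma_{l'-1}(1-\gamma_{l'})\bar z_{I_{l'}(t)}+\Gamma_lv\Big).
\]
We show by downward induction on $l$ that
\begin{equation}\label{eq:ind}
 \phi_I(\bar z_I)-\phi_I(u)\le a_I^{-1}\sum_{t\in I}a_t\rho_t.
\end{equation}
The case $l=0$ is the assertion. For $I=\{t\}$, the gradient of $\phi_I$ is $L\Gamma_q$-Lipschitz and equals $\nabla J(\theta_t)$ at $z_{t-1}$. The descent inequality and convexity give \eqref{eq:ind}.

Now let $I$ have level $l-1$ and children $I^1,\dots,I^{B_l}$. Let $y_i$ be the average $\bar z$ over the first $i$ children, with $y_0\in\mP$ arbitrary. For $\gamma=w_l(i)/W_l(i)$, we have
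\[
 y_i=(1-\gamma)y_{i-1}+\gamma\bar z_{I^i},\qquad
 \phi_{I^i}(v)=\gamma^{-1}\phi_I((1-\gamma)y_{i-1}+\gamma v).
\]
Convexity of $\phi_I$ therefore gives
\[
 w_l(i)\big(\phi_{I^i}(\bar z_{I^i})-\phi_{I^i}(u)\big)\ge W_l(i)\phi_I(y_i)-W_l(i-1)\phi_I(y_{i-1})-w_l(i)\phi_I(u).
\]
Summing over $i$ and using $a_{I^i}=w_l(i)a_I$ proves \eqref{eq:ind} for $I$.
\end{proof}

The movement of $z_t$ within blocks of level $l$ is measured by
\[
 Y_l:=\frac1{b_l}\sum_{t=1}^T|z_t-z_{f_l(t)-1}|^2.
\]
The next estimate is the source of the term $k^{-3/2}$ in $h_n$.

\begin{lemma}[Confinement at all scales]\label{lem:conf}
For $l=0,\dots,q$,
\[
 \sum_ta_t^2|\theta_t-\theta_{f_l(t)}|^2\le\frac{4\cdot16^q}{k_l^3\,T}\,Y_l.
\]
\end{lemma}
\begin{proof}
Let $t$ lie in the level-$l$ block $I$ with first step $f$. At step $f$, we have $\gamma_m=1$ for all $m>l$. Thus \eqref{eq:theta} gives
\[
 \theta_t-\theta_f=\sum_{m>l}\Gamma_{m-1}(1-\gamma_m)(\bar z_{I_m(t)}-z_{f-1})+\Gamma_q(z_{t-1}-z_{f-1}).
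\]
The sets $I_m(t)$, $m>l$, are disjoint subsets of $I$. Let $s\in I_m(t)$ have positions $i'_1,\dots,i'_q$. Its coefficient in the sum, multiplied by $a_t$, is
\[
 \prod_{l'<m}\frac{w_{l'}(i_{l'})^2}{W_{l'}(i_{l'})}\cdot\frac{w_m(i_m)w_m(i'_m)}{W_m(i_m)}\cdot\prod_{l'>m}w_{l'}(i_{l'})w_{l'}(i'_{l'})\le\frac{4^q}{T^2},
\]
by \eqref{eq:w} and $i'_m<i_m$. The same bound holds for $a_t\Gamma_q$. Hence
\[
 a_t|\theta_t-\theta_f|\le\frac{2\cdot4^q}{T^2}\sum_{s\in I}|z_s-z_{f-1}|.
\]
Square, apply the Cauchy--Schwarz inequality, and sum over $t\in I$ and all blocks. The result is $4\cdot16^qb_l^3T^{-4}Y_l$, as claimed.
\end{proof}

\subsection{Error in the search direction}
To cover unknown measures, we let the samples in this subsection have any law $\tilde\mu$ with
\begin{equation}\label{eq:nbhd}
 \tfrac12\mu\le\tilde\mu\le2\mu.
\end{equation}
The objective $J$ and the exact weights then refer to $\tilde\mu$, while $h_n,e_n,m_1,m_2$ still refer to $\mu$. Put $v:=0$ for exact weights and $v:=Mm_2/\sqrt{TN_0}$ for sampled weights. In the second case we assume $m_2<\infty$.

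\begin{lemma}[Basic estimate]\label{lem:basic}
If $\eta\le T^2/(2\cdot4^qL)$, then
\[
 \eta\,\E[J(\hat\theta)-J^*]+\frac12\sum_{l=0}^q\E Y_l\le\frac{q+2}2R^2+R^2\sum_t\E\int\Psi\Big(\frac{\eta a_tZ_t}R\Big)\mathrm d\tilde\mu+16\cdot2^q\eta^2v^2.
\]
\end{lemma}
\begin{proof}
Let $u$ minimize $J$ and put $D_t:=\frac12|z_t-u|^2$. Write $f_l=f_l(t)$. Strong convexity of the problem defining $z_t$ yields
\begin{multline*}
 \eta a_t\langle\hat G_t,z_t-u\rangle+\frac{S_t}2|z_t-z_{t-1}|^2+\sum_l\frac{|z_t-z_{f_l-1}|^2}{2b_l}\\
 \le D_{t-1}-D_t+\sum_l\frac{(t-f_l)D_{t-1}+D_{f_l-1}-(t-f_l+1)D_t}{b_l}.
\end{multline*}
Over a level-$l$ block starting at $f$, the $l$th fraction on the right sums to $D_{f-1}-D_{f+b_l-1}$. The right-hand sides therefore sum to at most $(q+2)R^2/2$. By \eqref{eq:w}, $\eta a_tL\Gamma_q/2\le1/4$. Using Lemma~\ref{lem:avg} and $S_t\ge1$, we obtain
\begin{multline}\label{eq:path}
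 \eta(J(\hat\theta)-J^*)+\frac12\sum_lY_l\\
 \le\frac{q+2}2R^2+\sum_t\Big(\eta a_t\langle\nabla J(\theta_t)-\hat G_t,z_t-u\rangle-\frac14|z_t-z_{t-1}|^2\Big).
\end{multline}

Let $\E_t$ denote expectation given everything up to line 3 of step $t$. Since $\nabla J(\theta_t)=\E_t\bar G_t+\E_t\xi_t$, we can write
\[
 \eta a_t(\nabla J(\theta_t)-\hat G_t)=\delta_t+\delta'_t,\qquad
 \delta'_t:=\eta a_t\E_t\big[\xi_t\one\{\eta a_t|\xi_t|>R\}\big],\qquad\E_t\delta_t=0.
\]
By Young's inequality, the $t$th summand in \eqref{eq:path} is at most $\langle\delta_t,z_{t-1}-u\rangle+|\delta_t|^2+R|\delta'_t|$. The first term has mean zero. As $\xi_t$ and $\bar G_t$ are conditionally independent,
\[
 \E_t|\delta_t|^2+R|\delta'_t|\le R^2\,\E_t\Psi(\eta a_t|\xi_t|/R)+\eta^2a_t^2\,\E_t|\bar G_t-\E_t\bar G_t|^2.
\]
The first term on the right is bounded using \eqref{eq:model}. The second vanishes for exact weights.

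For sampled weights, let $X_t^*$ be the first sample stored for the level-$q$ block $\{t\}$. It was evaluated at $\theta_t$, so
\begin{equation}\label{eq:crude}
 Z_t(x)\le M\|x-X_t^*\|,\qquad|H_t(x)-g(\theta_t,X_t^*)|\le2M\|x-X_t^*\|.
\end{equation}
With \eqref{eq:nbhd}, this gives $\E|\bar G_t-\E_t\bar G_t|^2\le16M^2m_2^2/N_0$. Finally, $\sum_ta_t^2\le2^q/T$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\bar e\ge e_n+v$. Run Algorithm~\ref{alg} with
\[
 q=\lceil\sqrt{\log n}\rceil,\qquad B_l=B:=\lceil n^{1/q}\rceil,\qquad\nu=1+\lceil4B\log n\rceil,\qquad\eta=\frac R{8\cdot4^q\,\bar e}.
\]
It uses at most $n\exp(C\sqrt{\log n})$ gradient evaluations, with an absolute constant $C$, and
\[
 \E[J(\hat\theta)-J^*]\le41\cdot8^qR\,\bar e+4RMm_1n^{-2}.
\]
\end{theorem}
\begin{proof}
We have $n\le T\le2^qn$ and $B\le2\exp(\sqrt{\log n})$, which gives the number of evaluations. Lemma~\ref{lem:basic} applies because $\bar e\ge LR/n^2$.

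Fix $x$ and $t$. Let $k$ attain the minimum in $h_n(x)$, and let $l$ be the least level with $k_l\ge k$. Then $k_l\le Bk$, so $b_lk/n\ge1/B$. The ball of radius $r(x,k/n)$ around $x$ has $\tilde\mu$-mass at least $k/(2n)$. At least $(\nu-1)b_l$ samples other than $X_t^*$ were stored for the current level-$l$ block. The event that all of them miss the ball is independent of $X_t^*$ and has probability at most
\[
 \exp(-(\nu-1)/(2B))\le n^{-2}.
\]
On this event we use \eqref{eq:crude} and $\Psi(u)\le u$. After integration in $x$ and summation over $t$, these events contribute at most $4\eta RMm_1n^{-2}$ to the right-hand side of Lemma~\ref{lem:basic}.

Otherwise, the ball contains a sample evaluated at $\theta_{f_l(t)}$. Since $h_n(x)\ge LRk_l^{-3/2}$,
\[
 Z_t(x)\le L|\theta_t-\theta_{f_l(t)}|+h_n(x)\le(1+\Delta_{l,t})h_n(x),\qquad
 \Delta_{l,t}:=\frac{k_l^{3/2}}R|\theta_t-\theta_{f_l(t)}|.
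\]
Put $\epsilon:=4^{-q}/8$, so that $\eta\le\epsilon R/e_n$. We use $\Psi(cu)\le(1+c^2)\Psi(u)$ with $c=\epsilon na_t(1+\Delta_{l,t})$. As $na_t\le2^q$, this gives
\[
 \Psi\Big(\frac{\eta a_tZ_t(x)}R\Big)\le\Big(2+2\epsilon^2n^2a_t^2\sum_{l'=0}^q\Delta_{l',t}^2\Big)\Psi\Big(\frac{h_n(x)}{ne_n}\Big).
\]
The first factor does not depend on $x$, and the second has $\tilde\mu$-integral at most $2/n$. By Lemma~\ref{lem:conf}, the total contribution of this case is at most
\[
 \frac{4T}nR^2+16\,\epsilon^216^q\,\frac nT\sum_l\E Y_l\le4\cdot2^qR^2+\frac14\sum_l\E Y_l.
\]
The last sum is absorbed by the left-hand side of Lemma~\ref{lem:basic}. Hence
\[
 \E[J(\hat\theta)-J^*]\le5\cdot2^qR^2/\eta+16\cdot2^q\eta v^2+4RMm_1n^{-2},
\]
and inserting $\eta$ completes the proof.
\end{proof}

\subsection{Lower bounds}
The samples now have law $\mu$ again. In this subsection, $c,C>0$ denote constants depending at most on $d$. We start with linear problems, using the classical argument of \cite{Bakhvalov}.

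\begin{lemma}[Linear problems]\label{lem:linear}
Let $F_1,\dots,F_m\ge0$ be $M$-Lipschitz, and let the sets $\{F_i>0\}$ be disjoint. Then
\[
 \err_n(\mu)\ge\frac R{4\sqrt m}\sum_{i=1}^m\big(1-\mu(F_i>0)\big)^n\int F_i\dd\mu.
\]
\end{lemma}
\begin{proof}
Take $\mP=[-R/(2\sqrt m),R/(2\sqrt m)]^m$ and $j(\theta,x)=\frac12\sum_i\epsilon_iF_i(x)\theta_i$ with independent uniform signs $\epsilon_i$. These problems are admissible, and
\[
 J(\hat\theta)-J^*=\frac12\sum_i\Big(\epsilon_i\hat\theta_i+\frac R{2\sqrt m}\Big)\int F_i\dd\mu.
\]
Every summand is nonnegative. Given that no sample falls into $\{F_i>0\}$, the output is independent of $\epsilon_i$. Taking expectations proves the claim.
\end{proof}

To go beyond integration, we force a method to solve many integration problems one after another.

\begin{definition}[Bump system]
An $(m,\pi,\lambda)$-\emph{system} consists of $\lambda$-Lipschitz functions $\chi_1,\dots,\chi_m:\R^d\to[0,1]$ such that the sets $\{\chi_i>0\}$ are disjoint and
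\[
 \int\chi_i\dd\mu=\pi>0\quad\text{for all }i,\qquad\sum_i\mu(\chi_i>0)\le6m\pi.
\]
\end{definition}

\begin{theorem}[A convex chain of integration problems]\label{thm:chain}
If an $(m,\pi,\lambda)$-system exists, then, with $\bar k:=2+n\pi$ and $M/0:=\infty$,
\[
 \err_n(\mu)\ge cR\,\pi\sqrt{\frac m{\bar k}}\,\min\Big\{\frac M\lambda,\ \frac{LR}{\bar k^{3/2}\log\bar k}\Big\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: Construction.} Let $k:=\lceil C_*\bar k\rceil$, where $C_*\ge1536$ is a sufficiently large absolute constant. Put
\[
 \tau:=k^{-3},\qquad\delta:=1+4\log k,\qquad U:=16k\delta.
\]
Let $\sigma$ be the odd function with $\sigma'(u)=\min\{1,(2-|u|)_+\}$, and set $\omega(u):=-\sigma(24u)/24$. Then $|\omega|\le1/16$, and $\omega(u)=-u$ for $|u|\le1/24$. Define $\varphi\in C^1(\R)$ by $\varphi(0)=\varphi'(0)=0$ and
\[
 \varphi''(u)=3\cdot\one\{\tau<|u|<\tfrac1{12}\}+36\cdot\one\{-\tfrac1{12}<u<-\tfrac1{24}\}-18\cdot\one\{\tfrac1{24}<u<\tfrac1{12}\}.
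\]
Integration gives
\begin{equation}\label{eq:phi}
 |\varphi(u)|\le2(|u|-\tau)_+\quad(u\in\R),\qquad\varphi(u)\le1-u/2\quad(u\ge1).
\end{equation}
We have $|\omega'|\le\one\{|u|<1/12\}$. Also, $\omega''=24\operatorname{sgn}u$ for $1/24<|u|<1/12$, and $\omega''=0$ elsewhere. Hence, away from the breakpoints,
\begin{equation}\label{eq:scalar}
 \vartheta\varphi''+\omega''-2(\omega')^2\ge-2\cdot\one\{|u|\le\tau\}\qquad\text{for all }\vartheta\in[\tfrac23,\tfrac43].
\end{equation}

A design consists of blocks $\theta^{t,i}\in\R^D$, indexed by stages $t\le k$ and bumps $i\le m$. The dimension $D$ is chosen later. The design set is the ball of radius $\sqrt k\,U$ around zero. For independent uniform unit vectors $v_{t,i}\in\R^D$, put
\[
 s_{t,i}:=\langle v_{t,i},\theta^{t,i}\rangle,\qquad u_{t,i}:=\sqrt m\,s_{t,i}.
\]
Write $\av_i:=m^{-1}\sum_{i=1}^m$ and define
\begin{gather*}
 N_t:=\big(1+\av_i(|u_{t,i}|-\tau)_+^2\big)^{1/2},\qquad
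 F_t:=\av_i\varphi(u_{t,i})+\tfrac14N_t-t\delta,\\
 y_t:=\av_i\omega(u_{t,i}),\qquad
 Q:=|\theta|^2-\sum_t\av_i(|u_{t,i}|-\tau)_+^2\ge0,\\
 p_t:=e^{F_t}\Big/\sum_{t'}e^{F_{t'}},\qquad\tilde p_t:=p_t\,\zeta(k^4p_t).
\end{gather*}
Here $\zeta:\R\to[0,1]$ is a fixed smooth function that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. With an absolute constant $C_0$ fixed in Step 2, set
\begin{align}
 J(\theta)&:=\log\sum_te^{F_t}+\sum_t\tilde p_ty_t+Q+C_0k^{-3}|\theta|^2,\label{eq:hardJ}\\
 j(\theta,x)&:=J(\theta)-\sum_t\frac{\tilde p_t}{\sqrt m}\sum_i\Big(\frac{\chi_i(x)}\pi-1\Big)\sigma(s_{t,i}).\label{eq:hardj}
\end{align}
Since $\int\chi_i\dd\mu=\pi$, the mean of $j(\theta,\cdot)$ is $J(\theta)$.

\emph{Step 2: Convexity.} Along any line, these functions are $C^1$ and piecewise $C^2$. Dots denote derivatives along a line traversed at unit speed, so that $\sum_t\av_i\dot u_{t,i}^2\le1$. The first two derivatives of $F_t$ and $y_t$ are bounded by an absolute constant. Hence those of $p_t$ and $\tilde p_t$ are bounded by $Cp_t$. The difference $p_t-\tilde p_t$ vanishes for $p_t\ge2k^{-4}$. Thus the second derivative of $\sum_t(p_t-\tilde p_t)y_t$ is at most $Ck^{-3}$ in absolute value. We choose $C_0$ so that the last term of \eqref{eq:hardJ} compensates for it.

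It remains to show that $J_0+Q$ is convex, where $J_0:=\log\sum_te^{F_t}+\sum_tp_ty_t$. Put
\[
 d_t:=\dot F_t-\sum_{t'}p_{t'}\dot F_{t'},\qquad\vartheta_t:=1+y_t-\sum_{t'}p_{t'}y_{t'}\in[\tfrac23,\tfrac43].
\]
Differentiating twice, with $\dot p_t=p_td_t$, gives
\[
 \ddot J_0=\sum_tp_t\big(\vartheta_t\ddot F_t+\vartheta_td_t^2+2\dot y_td_t+\ddot y_t\big)
 \ge\sum_tp_t\big(\vartheta_t\ddot F_t+\ddot y_t-2\dot y_t^2\big).
\]
The function $N_t$ is convex, and $\dot y_t^2\le\av_i\omega'(u_{t,i})^2\dot u_{t,i}^2$. Therefore \eqref{eq:scalar} yields
\[
 \ddot J_0\ge-2\sum_t\av_i\one\{|u_{t,i}|\le\tau\}\dot u_{t,i}^2\ge-\ddot Q.
\]

\emph{Step 3: Lipschitz constants.} Let $A:=1/(\pi\sqrt m)$. Since $m\pi\le1$, we have $A\ge\sqrt m\ge1$. At most one $\chi_i(x)$ is nonzero, so
\[
 \frac1{\sqrt m}\sum_i\Big|\frac{\chi_i(x)}\pi-1\Big|\le2A,\qquad
 \frac1{\sqrt m}\sum_i\frac{|\chi_i(x)-\chi_i(x')|}\pi\le2A\lambda\|x-x'\|.
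\]
The functions $\sigma,\sigma',\sigma''$ are bounded, and $\sum_tp_t=1$. By the derivative bounds of Step 2, there is an absolute constant $C_1$ such that $\nabla_\theta j$ is $C_1A$-Lipschitz in $\theta$ and $C_1A\lambda$-Lipschitz in $x$.

\emph{Step 4: Objective values.} The point $\theta^{t,i}=Uv_{t,i}/\sqrt m$ is feasible. There, $F_t\le2-U/4$ by \eqref{eq:phi}, and $Q\le2kU\tau$. For $C_*$ large enough,
\[
 J^*\le\log k+3-4k\delta+2kU\tau+256\,C_0\delta^2\le-3k\delta.
\]
Call stage $t$ \emph{unfinished} at $\theta$ if $|u_{t,i}|\ge\tau$ for at most $m/64$ indices $i$. In that case, \eqref{eq:phi} and the Cauchy--Schwarz inequality give $\av_i|\varphi(u_{t,i})|\le N_t/4$. It follows that
\begin{equation}\label{eq:unfinished}
 F_t\ge-t\delta,\qquad J(\theta)\ge-k\delta-1\ge J^*+k\delta.
\end{equation}

\emph{Step 5: Information.} Call a sample $x$ a \emph{hit} if $\chi_i(x)>0$ for some $i$. Divide the rounds into epochs, each ending with its $(\lfloor m/64\rfloor+1)$st hit. We regard the output as the query of round $n+1$. By Markov's inequality, there are at most $24nm\pi$ hits with probability at least $3/4$. The output then belongs to an epoch with index at most $1+1536n\pi\le k$. Fix such a sequence of samples.

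In epoch $t$, we release $v_{t,i}$ to the method whenever a sample hits bump $i$. This happens after the method has chosen its query in that round. At the end of the epoch, we release all vectors of stage $t$. Call a query \emph{regular} if $|u_{t',i}|<\tau$ for all vectors $v_{t',i}$ that are unreleased when it is chosen.

Near a regular query of epoch $t$, stage $t$ is unfinished, and $F_{t'}=\frac14-t'\delta$ for $t'>t$. By \eqref{eq:unfinished}, $p_{t'}\le e^{1/4-\delta}<k^{-4}$, so $\tilde p_{t'}=0$ for $t'>t$. The unreleased vectors enter neither $Q$ nor any $F_{t'}$. By \eqref{eq:hardJ} and \eqref{eq:hardj}, an unreleased $v_{t,i}$ contributes to $j$ exactly
\[
 -\frac{\tilde p_t}{\sqrt m}s_{t,i}-\frac{\tilde p_t}{\sqrt m}\Big(\frac{\chi_i(x)}\pi-1\Big)s_{t,i}=-A\,\tilde p_t\,\chi_i(x)\,s_{t,i}.
\]
This vanishes unless the current sample hits bump $i$, in which case $v_{t,i}$ is released. Thus the answer to a regular query is unchanged if all vectors that remain unreleased are replaced by zero.

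Consider a simulated run in which every answer is computed with this replacement. Given its history, the unreleased vectors are independent and uniform. For each of them, Chebyshev's inequality bounds the probability of $|u_{t,i}|\ge\tau$ at the next query by $mkU^2/(D\tau^2)$. Choose $D\ge4(n+1)m^2k^2U^2/\tau^2$. Then all $n+1$ simulated queries are regular with probability at least $3/4$. On this event, the true and simulated runs coincide by induction, and \eqref{eq:unfinished} applies to the output. The expected error, averaged over the vectors, is therefore at least $k\delta/2$. Some fixed choice of vectors does at least as much harm.

\emph{Step 6: Scaling.} Replace $j$ by $G\ell\,j(\theta/\ell,x)$, where
\[
 \ell:=\frac R{2\sqrt k\,U}=\frac R{32k^{3/2}\delta},\qquad G:=\frac{\min\{L\ell,M/\lambda\}}{C_1A}.
\]
By Steps 2 and 3, this problem is admissible on the ball of radius $R/2$. Its expected error is at least $G\ell k\delta/2=GR/(64\sqrt k)$, which is the assertion.
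\end{proof}

It remains to find suitable bumps in an arbitrary measure.

\begin{lemma}[Lower bound at one scale]\label{lem:scale}
If $H>0$ and $p:=\mu(h_n\ge H)>0$, then
\[
 \err_n(\mu)\ge\frac{cRH}{\log(n/p)}\min\{p,\sqrt{p/n}\}.
\]
\end{lemma}
\begin{proof}
Let $k_H:=\lceil(2LR/H)^{2/3}\rceil$. If $k_H>n$, then $H<2LRn^{-3/2}$. Theorem~\ref{thm:chain} for the single bump $\chi_1\equiv1$ gives $\err_n\ge cLR^2/(n^2\log n)$, which suffices.

Let $k_H\le n$, and put $\pi_0:=k_H/n$ and $s:=H/(8M)$. If $h_n(x)\ge H$, then $r(x,\pi_0)\ge H/(2M)$. Thus
\begin{equation}\label{eq:light}
 \mu(\{x':\|x'-x\|\le2s\})<\pi_0\qquad\text{whenever }h_n(x)\ge H.
\end{equation}
Partition $\R^d$ into grid cubes of side $s$ and color them by their indices modulo three. The cubes of some color contain a part $A$ of $\{h_n\ge H\}$ with $\mu(A)\ge3^{-d}p$. Let
\[
 \ell:=\lceil\log_2(3^d/p)\rceil,\qquad A_i:=\{x:\dist(x,A)\le is/\ell\}.
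\]
As $2^\ell\mu(A)\ge1$, there is $0\le i<\ell$ with $\mu(A_{i+1})\le2\mu(A_i)$. For each cube $V$ meeting $A$, set
\[
 \chi_V(x):=\min\big\{1,\big(i+1-\ell\dist(x,A\cap V)/s\big)_+\big\}.
\]
Cubes of one color are at distance at least $2s$, so these functions are positive on disjoint sets. Any sum of them equals their supremum and is Lipschitz with constant $\lambda:=\ell/s$. Each has integral below $\pi_0$ by \eqref{eq:light}. Their total equals one on $A_i$ and vanishes outside $A_{i+1}$. Hence its integral $I$ satisfies $I\ge3^{-d}p$, and it is positive on a set of mass at most $2I$.

If $I\le\pi_0$, the total is a $(1,I,\lambda)$-system. Otherwise, collect the functions one by one into groups, closing a group once its integral reaches $\pi_0$. This gives $m\ge1$ closed groups, with $I\le(2m+1)\pi_0\le3m\pi_0$. Scaling each closed group down to integral $\pi_0$ yields an $(m,\pi_0,\lambda)$-system. Since $\pi_0\ge1/n$, in both cases
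\[
 \pi\le\pi_0,\qquad m\pi\ge cp,\qquad\frac M\lambda=\frac H{8\ell},\qquad
 \pi\sqrt{\frac m{2+n\pi}}\ge c\min\{p,\sqrt{p/n}\}.
\]

If $H\le2LR$, then $2+n\pi\le4(2LR/H)^{2/3}$, so $LR(2+n\pi)^{-3/2}\ge H/16$. Theorem~\ref{thm:chain} proves the claim.

If $H>2LR$, then $\pi\le1/n$. At least half of the bumps are positive on a set of mass at most $12/n$. Lemma~\ref{lem:linear} with $F_i=M\chi_i/\lambda$ gives $\err_n\ge cR(M/\lambda)\pi\sqrt m$, which again suffices.
\end{proof}

We can now state our main result.

\begin{theorem}[Main theorem]\label{thm:main}
There are an absolute constant $C$ and a constant $c=c(d)>0$ with the following property. Let $\mu$ be any probability measure on $\R^d$ with finite first moment, let $L,M,R>0$ and $n\ge24$, and put $K_n:=\lceil\exp(C\sqrt{\log n})\rceil$. Then
\[
 \err_n(\mu)\ge\frac{c\,R\,e_n}{\log^2n},\qquad
 \err_{K_nn}(\mu)\le K_nR\,e_n+\frac{4RMm_1}{n^2}.
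\]
In particular, for fixed $\mu,L,M,R$ and $n\to\infty$:
\begin{enumerate}
\item[\textnormal{(a)}] If $\mu$ has bounded support, then $\err_n(\mu)=n^{o(1)}e_n$.
\item[\textnormal{(b)}] If $e_n=n^{-\rho+o(1)}$, then $\err_n(\mu)=n^{-\rho+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with exact weights. For the lower bound, put $u:=h_n/(ne_n)$. The set $\{u\le(2n)^{-1/2}\}$ contributes at most $1/2$ to \eqref{eq:en}. Thus one of the sets $\{u>1\}$ and $\{(2n)^{-1/2}<u\le1\}$ contributes at least $1/4$.

In the first case, $\int_{\{u>1\}}h_n\dd\mu\ge e_n/4$. The function $F_1:=(h_n-ne_n/2)_+$ is $M$-Lipschitz and has integral at least $e_n/8$. By \eqref{eq:en}, $\mu(F_1>0)\le4/n$. Lemma~\ref{lem:linear} gives $\err_n\ge cRe_n$.

In the second case, split the range of $u$ into at most $C\log n$ dyadic intervals. One of them yields $H\le ne_n$ such that $p:=\mu(h_n\ge H)$ satisfies $pH^2\ge cne_n^2/\log n$. Consequently,
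\[
 p\ge\frac c{n\log n},\qquad H\min\{p,\sqrt{p/n}\}\ge\frac{c\,e_n}{\log n},
\]
and Lemma~\ref{lem:scale} completes the lower bound.

For (a) and (b), apply the upper bound with $n':=\lfloor n/K_n\rfloor=n^{1-o(1)}$. Since $e_{n'}\ge LR/(n')^2$, it gives $\err_n\le n^{o(1)}e_{n'}$. This proves (b).For (a), let $K:=n/n'$, let $x$ be in the support, and let $k$ attain $h_n(x)$. If $k\ge K$, the index $\lfloor k/K\rfloor$ shows that $h_{n'}(x)\le(2K)^{3/2}h_n(x)$. If $k<K$, then $h_n(x)\ge LRK^{-3/2}$, while $h_{n'}$ is bounded on the support uniformly in $n'$. Hence $h_{n'}\le C'K^{3/2}h_n$ there, with $C'$ independent of $n$. By \eqref{eq:en}, $e_{n'}\le C'K^{5/2}e_n$.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, constants may depend on $\mu,L,M,R$, and $n$ is large. We write $\asymp$ for equality up to such constants.

\subsection{Comparison with integration}
Call $\mu$ \emph{$s$-regular}, where $s>0$, if its support is compact and balls of radius $r\le1$ centered in the support have mass $\asymp r^s$. The uniform distribution on $[0,1]^d$ is $d$-regular.

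\begin{corollary}[Regular measures]\label{cor:regular}
Let $\mu$ be $s$-regular and $\rho:=\frac12+\frac1{s+2/3}$. Then $e_n\asymp n^{-\rho}$ and
\[
 \frac{c\,n^{-\rho}}{\log n}\le\err_n(\mu)\le C\,n^{-\rho}.
\]
The lower bound also holds for methods that choose their parameter values freely.
\end{corollary}
\begin{proof}
On the support, $r(x,\pi)\asymp\pi^{1/s}$, and hence $h_n\asymp n^{-1/(s+2/3)}$. Lemma~\ref{lem:en} gives the order of $e_n$, and Lemma~\ref{lem:scale} with $p=1$ gives the lower bound. The system used there has $m\pi\ge c$. Thus, after enlarging $C_*$, Step 5 of Theorem~\ref{thm:chain} works with the trivial bound $n$ on the number of hits. The rest of that step does not depend on how the parameter values are selected.

For the upper bound, take exact weights and
\[
 q=2,\qquad B_1=k,\qquad B_2=b:=\lceil k^{3s/2}\rceil,\qquad\nu=1,\qquad\eta=\frac{\sqrt{k^3T}}{64L}.
\]
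This uses $4T$ evaluations. For $x$ in the support, the nearest of $b$ samples is farther than $r$ with probability at most $\exp(-cbr^s)$. Therefore
\[
 \E\int Z_t^2\dd\mu\le2L^2\,\E|\theta_t-\theta_{f_1(t)}|^2+Cb^{-2/s}.
\]
Insert this into Lemma~\ref{lem:basic}, using $\Psi(u)\le u^2$. By Lemma~\ref{lem:conf}, the first term is absorbed by $\E Y_1/2$. The error is at most
\[
 2R^2/\eta+C\eta b^{-2/s}/T\le C(k^3T)^{-1/2}\asymp T^{-\rho}.
\]
Now take the largest $k$ with $4T\le n$.
\end{proof}

\begin{remark}[Finite sums]
Let $\mu$ be uniform on $m\le n$ points at mutual distance at least $LR/M$. Then $h_n\asymp LR(m/n)^{3/2}$ on the support, and $Re_n\asymp LR^2m^{3/2}/n^2$, with absolute constants. This corresponds to the complexity $m^{3/4}\sqrt{LR^2/\varepsilon}$ known from \cite{KatX}.
\end{remark}

\subsection{Irregular and unbounded measures}
\begin{corollary}[Rare events]\label{cor:rare}
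Let $\bar d:=d+2/3$.
\begin{enumerate}
\item[\textnormal{(a)}] For $\mu$ on $[0,1]^d$, we have $e_n\le Cn^{-1/2-1/\max\{\bar d,2\}}$, with $C$ independent of $\mu$.
\item[\textnormal{(b)}] For $\mu=\sum_{i\ge1}2^{-i}\delta_{1/i}$, we have $\err_n(\mu)=n^{-1+o(1)}$.
\item[\textnormal{(c)}] If $\mu$ has a density $\asymp(1+\|x\|)^{-d-\kappa}$ with $\kappa>1$, then
\[
 \err_n(\mu)=n^{-\min\{1/2+1/\bar d,\ 1-1/\kappa\}+o(1)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The function $h_n$ is at most $LR+M$ on the cube. For $H\le LR+M$, cover the cube by $CH^{-d}$ cubes of side $H/(4M)$. Then \eqref{eq:light} gives $\mu(h_n\ge H)\le\min\{1,CH^{-\bar d}/n\}$, a bound that is trivial if $k_H>n$. Since $\bar d\ne2$, integration yields $\int h_n^2\dd\mu\le Cn^{-2/\max\{\bar d,2\}}$. Apply Lemma~\ref{lem:en}.

(b) Some atom has mass in $[1/(2n),1/n)$. Its distance to all other atoms is at least $c/\log^2n$, so $h_n\ge c/\log^2n$ there. Lemma~\ref{lem:en} and (a) give $e_n=n^{-1+o(1)}$, and Theorem~\ref{thm:main} applies.

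(c) Consider a dyadic shell $\varrho\le1+\|x\|<2\varrho$ and put $y:=\varrho^{d+\kappa}/n$. The shell has mass $\asymp\varrho^{-\kappa}$. On it, $r(x,k/n)\asymp\min\{(ky)^{1/d},\varrho\}$ for $k\le n/2$. Minimizing over $k$ gives
\[
 h_n\asymp\max\{y^{1/\bar d},y^{1/d}\}\quad(\varrho\le n^{1/\kappa}),\qquad
 h_n\asymp\varrho\quad(\varrho\ge n^{1/\kappa}).
\]
In the first range, $\varrho^{-\kappa}h_n^2$ is comparable to a maximum of two powers of $\varrho$. It is therefore dominated by its endpoint values $n^{-2/\bar d}$ and $n^{-1+2/\kappa}$. This range has $O(\log n)$ shells. The integral of $h_n$ over the second range is $O(n^{-1+1/\kappa})$. The upper estimate of Lemma~\ref{lem:en}, together with its lower estimate for the two endpoint shells, gives the stated exponent for $e_n$. Apply Theorem~\ref{thm:main}.
\end{proof}

The discrete measure in (b), which appears as an example in \cite{CSG}, is thus harder than the uniform distribution on an interval, whose rate is $n^{-11/10}$.

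\subsection{Unknown measures}
Let $\err_{n,N}(\mu)$ be the minimax error when the sampling law $\tilde\mu$ is only known to satisfy \eqref{eq:nbhd}, and the method receives $N$ additional parameter samples without evaluations.

\begin{corollary}[Trade-off between samples and gradients]
Let $0<m_2<\infty$ and $e_n=n^{-\rho+o(1)}$. For every $\beta\ge1$,
\[
 \err_{n,\lfloor n^\beta\rfloor}(\mu)=n^{-\min\{\rho,\,\beta/2\}+o(1)}.
\]
\end{corollary}
\begin{proof}
Put $N:=\lfloor n^\beta\rfloor$. Apply Theorem~\ref{thm:upper} with $\lfloor n/K_n\rfloor$ in place of $n$ and with sampled weights, taking $N_0=\lfloor N/T\rfloor$. Then $v\le CN^{-1/2}$, and the upper bound follows.

Theorem~\ref{thm:main} gives the lower bound $n^{-\rho+o(1)}$. For the other one, choose a bounded $M$-Lipschitz function $F$ with $\int F\dd\mu=0$ and $\int F^2\dd\mu>0$. Consider
\[
 j(\theta,x)=\theta F(x),\qquad\mP=[-R/2,R/2],\qquad\mathrm d\mu_\pm=(1\pm cN^{-1/2}F)\dd\mu.
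\]
For small $c$, both laws satisfy \eqref{eq:nbhd}, and their relative entropy is $O(c^2/N)$. By Pinsker's inequality, the laws of $n+N\le2N$ samples then have total variation distance at most $1/2$. The two objectives have opposite slopes of order $N^{-1/2}$. Every method therefore has expected error at least $c'N^{-1/2}$ for one of them.
\end{proof}

Thus $\beta=1$ cannot improve on the exponent of SG, and $\beta=2\rho$ is as good as knowing the measure. For the uniform distribution, this threshold is $1+6/(3d+2)$.

The algorithm uses $\mu$ only through the number $\bar e$. For measures on a cube, Corollary~\ref{cor:rare}(a) supplies a valid choice that requires no knowledge of $\mu$.

\section{Conclusion and Outlook}
For convex objectives, the benefit of reusing gradients is governed by one explicit functional of the sampling distribution. The nearest neighbor weights of CSG realize this benefit up to subpolynomial factors, once the search direction is corrected and the evaluation points are averaged on nested blocks.

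Several questions remain open. For general measures, our bounds differ by a factor $\exp(O(\sqrt{\log n}))$, and for regular measures by one logarithm. The chain construction uses a large design dimension and nonconvex functions $j(\cdot,x)$, so faster rates may hold if either is excluded. We have counted gradient evaluations and parameter samples, but not the cost of the nearest neighbor searches. Finally, it would be useful to have a stepsize rule that adapts to $e_n$, and a corresponding theory for the nested expectations considered in \cite{CSG}.

\begin{thebibliography}{99}\small
\bibitem{KatX} Z. Allen-Zhu, \emph{Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization}, ICML, 2018.
\bibitem{Bakhvalov} N. S. Bakhvalov, \emph{On the approximate calculation of multiple integrals}, J. Complexity, 31 (2015). Russian original, 1959.
\bibitem{Wall} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, \emph{Complexity of highly parallel non-smooth convex optimization}, NeurIPS, 2019.
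\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, \emph{Acceleration with a ball optimization oracle}, NeurIPS, 2020.
\bibitem{DN} N. Doikov and Y. Nesterov, \emph{Contracting proximal methods for smooth convex optimization}, SIAM J. Optim., 30 (2020).
\bibitem{CARGO} C. Geiersbach, L. Pflug, and A. Uihlein, \emph{A stochastic approximation method with gradient reuse and optimal convergence rates}, arXiv:2612.30759, 2026.
\bibitem{PartI} M. Grieshammer, L. Pflug, M. Stingl, and A. Uihlein, \emph{The continuous stochastic gradient method: Part I -- Convergence theory}, arXiv:2203.06888, 2022.
\bibitem{PartII} M. Grieshammer, L. Pflug, M. Stingl, and A. Uihlein, \emph{The continuous stochastic gradient method: Part II -- Application and numerics}, arXiv:2303.12477, 2023.
\bibitem{Hofmann} T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams, \emph{Variance reduced stochastic gradient descent with neighbors}, arXiv:1506.03662, 2015.
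\bibitem{JMS} A. Jadbabaie, A. Makur, and D. Shah, \emph{Gradient-based empirical risk minimization using local polynomial regression}, arXiv:2011.02522, 2020.
\bibitem{Lan} G. Lan, \emph{Gradient sliding for composite optimization}, Math. Program., 159 (2016).
\bibitem{Leluc} R. Leluc, F. Portier, J. Segers, and A. Zhuman, \emph{Speeding up Monte Carlo integration: Control neighbors for optimal convergence}, arXiv:2305.06151, 2023.
\bibitem{Nazin} A. V. Nazin, A. S. Nemirovsky, A. B. Tsybakov, and A. B. Juditsky, \emph{Algorithms of robust stochastic optimization based on mirror descent method}, Autom. Remote Control, 80 (2019).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nobile} F. Nobile, M. Raviola, and N. Schaeffer, \emph{Stochastic gradient with least-squares control variates}, arXiv:2507.20981, 2025.
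\bibitem{Peng} Y. Peng, Z. Tang, and W. Jia, \emph{Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness}, arXiv:2609.00045, 2026.
\bibitem{CSG0} L. Pflug, N. Bernhardt, M. Grieshammer, and M. Stingl, \emph{CSG: A new stochastic gradient method for the efficient solution of structural optimization problems with infinitely many states}, Struct. Multidiscip. Optim., 61 (2020).
\bibitem{CSG} L. Pflug, M. Grieshammer, A. Uihlein, and M. Stingl, \emph{CSG: A stochastic gradient method for a wide class of optimization problems appearing in a machine learning or data-driven context}, arXiv:2111.07322, 2021.
\bibitem{RM} H. Robbins and S. Monro, \emph{A stochastic approximation method}, Ann. Math. Statist., 22 (1951).
\bibitem{SAG} M. Schmidt, N. Le Roux, and F. Bach, \emph{Minimizing finite sums with the stochastic average gradient}, Math. Program., 162 (2017).
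\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NIPS, 2016.
\bibitem{ZG} D. Zhou and Q. Gu, \emph{Lower bounds for smooth nonconvex finite-sum optimization}, ICML, 2019.
\end{thebibliography}

\end{document}
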